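\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\err}{\|\hat d-d\|_\infty}
\newenvironment{alg}[1]
 {\par\bigskip\hrule\smallskip\noindent\emph{#1}\smallskip\hrule\smallskip\noindent\ignorespaces}
 {\par\smallskip\hrule\bigskip}

\begin{document}

\title{Network Tomography Beyond the $l_\infty$-Radius $1/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A routing tree can be inferred from estimated distances between its $N$ end hosts. Ni and Tatikonda showed that a general tree with minimum link length $\Delta$ can be recovered when all estimation errors are below $\Delta/4$, and conjectured that this radius is optimal. We confirm the conjecture, and show that the obstruction concerns only one link. With errors below $\Delta/3$, an $O(N^2)$-time algorithm returns two trees that differ in one link, and one of them is correct. Recovery is exact if the parity of the number of links is known, or if four distances selected by the algorithm have errors below $\Delta/4$. The constant $1/3$ is sharp. Above it, exponentially many topologies can fit the data, linearly many wrong links are unavoidable, and deciding whether any tree fits is NP-complete. We also treat trees with arbitrarily short links, of which only those of length at least $\Delta$ must be found. The optimal number of wrong links is then $0$, $1$, $\Theta(\sqrt N)$ or $\Theta(N)$, with transitions exactly at the radii $1/4$, $2/7$ and $1/3$.
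\end{abstract}

\noindent\textbf{Index terms:} Topology inference, additive metrics, $l_\infty$-radius, list decoding, quartets.

\section{Introduction}

Network tomography recovers the internal structure of a network from measurements made at its end hosts. Packet losses and delays can be converted into estimates of an \emph{additive metric} on the routing tree \cite{NT}, and an additive metric determines the tree \cite{Buneman}. Since the estimates are noisy, a basic question is how much error an inference algorithm can tolerate. An algorithm has \emph{$l_\infty$-radius} $r$ if it finds the correct topology whenever all errors are below $r\Delta$, where $\Delta$ is the minimum link length \cite{Atteson}.

For \emph{binary trees}, Atteson \cite{Atteson} proved that the best radius is $1/2$ and that neighbor-joining attains it. Gronau and Moran \cite{GM} attain it in $O(N^2)$ time with a rooted joining rule. Gascuel and Steel \cite{GS} study an analogous radius for random errors.

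For \emph{general trees}, an algorithm must also decide which nodes have more than two children. Ni and Tatikonda \cite[Proposition 6]{NT} proved that their rooted neighbor-joining (RNJ) algorithm, given $\Delta$, has radius $1/4$. They showed that their threshold criterion cannot do better, and conjectured the same for all distance-based algorithms \cite[Conjecture 1]{NT}. The same constant occurs in phylogenetics. From distances with errors below $\epsilon$, Daskalakis, Mossel and Roch \cite{DMR} recover every link longer than $4\epsilon$ and no false link, with no lower bound on the link lengths. Gronau, Moran and Snir \cite{GMS} give a related method that contracts short links. To our knowledge the factor $4$ has not been improved.

These results leave three questions:
\begin{itemize}
\item Is the radius $1/4$ optimal for all algorithms?
\item How much of the tree is determined when the errors are larger?
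\item Can that part be found efficiently?
\end{itemize}

In this paper we answer all three. The first has an affirmative answer, by an elementary example that may be folklore. Our main finding is that the tree nevertheless remains determined, except for one link, up to radius $1/3$. A single link length can be estimated to within $2\epsilon$. The sum or difference of \emph{any two} internal link lengths can be estimated to within $3\epsilon$, rather than $4\epsilon$, because the two estimates can be made to share a distance that cancels.

Our results are as follows.
\begin{itemize}
\item \textbf{Radius $1/3$} (Theorem \ref{thm:main}). An $O(N^2)$-time algorithm, with the same input as RNJ, reduces the problem to two topologies that differ in one link. It selects the correct one if just four of the distances meet the bound $\Delta/4$ that \cite{NT} imposes on all of them. Given the number of links in place of $\Delta$, it has radius $1/3$ for exact recovery.

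\item \textbf{Optimality} (Theorems \ref{thm:lower} and \ref{thm:np}). The conjecture of \cite{NT} holds, and the constant $1/3$ cannot be increased. It is also the exact boundary between polynomial time and NP-completeness for fitting a tree with link lengths at least $\Delta$.

\item \textbf{Short links} (Theorems \ref{thm:short} and \ref{thm:shortlower}). With no lower bound on link lengths, the threshold $4\epsilon$ drops to $7\epsilon/2$ at the cost of one link, and to $3\epsilon$ at the cost of $O(\sqrt N)$ links. The two constants and the order $\sqrt N$ are optimal.
\end{itemize}

Table \ref{tab} collects the bounds, using terms defined in Section \ref{sec:model}. As in \cite{Atteson,NT}, we assume an error bound on all distances. The method of \cite{DMR} needs only the short distances to be accurate, and we claim no improvement under that weaker hypothesis.

\begin{table}[ht]
\centering
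\begin{tabular}{c|cc|c}
 & \multicolumn{2}{c|}{all link lengths at least $\Delta$} & arbitrary link lengths\\
radius & feasible topologies & wrong links & wrong links\\ \hline
$0<r\le 1/4$ & $1$ & $0$ & $0$\\
$1/4<r\le 2/7$ & $2$ & $1$ & $1$\\
$2/7<r\le 1/3$ & $2$ & $1$ & $\Theta(\sqrt N)$\\
$r>1/3$ & $2^{\Omega(N)}$ & $\Theta(N)$ & $\Theta(N)$
\end{tabular}
\caption{The largest number of feasible topologies, and the best worst-case number of wrong links, for errors below $r\Delta$. All bounds on wrong links are attained in polynomial time.}
\label{tab}
\end{table}

Section \ref{sec:model} sets up the problem. Section \ref{sec:quartets} develops the quartet estimates, and Section \ref{sec:rnj} recalls how to build a binary tree that contains all long links. Section \ref{sec:pq} presents the new algorithm, its optimality and its complexity. Section \ref{sec:short} treats trees with short links, and Section \ref{sec:conclusion} concludes.

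\section{Network Model and Inference Problem}\label{sec:model}

Let $T$ be the logical routing tree from a source $s$ to a set $D$ of destinations. We regard $T$ as undirected. Its leaves are the \emph{terminals} $U=\{s\}\cup D$, and its other nodes have degree at least three. We assume $N=|U|\ge5$. An additive metric $d$ gives each link $e$ a length $d(e)>0$, and $d(i,j)$ is the length of the path between $i$ and $j$. An algorithm receives symmetric estimates $\hat d(i,j)$ for $i,j\in U$, and we write
\[
\err=\max_{i,j\in U}|\hat d(i,j)-d(i,j)|.
\]
All algorithms are deterministic.

A \emph{split} $A|\bar A$ is a partition of $U$ into two \emph{sides}, each with at least two terminals. A link not incident with a terminal is \emph{internal}, and we identify it with the split obtained by deleting it. Let $I(T)$ be the set of internal links. We use the following standard facts \cite{SS}. Distinct internal links give distinct splits, and $I(T)$ determines the topology. Any two splits of a tree are \emph{compatible}: a side of one is disjoint from a side of the other. A binary tree has $K=N-3$ internal links. For any split $e$, put
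\[
w_e=d(e)\ \text{ if } e\in I(T),\qquad w_e=0\ \text{ otherwise}.
\]

\begin{definition}
A topology is \textbf{$r$-feasible} for $(\hat d,\Delta)$ if it carries an additive metric $d$ with all link lengths at least $\Delta$ and $\err<r\Delta$.
\end{definition}

\begin{definition}
Let $\hat T$ be an inferred tree. A \textbf{false link} is a member of $I(\hat T)\setminus I(T)$. A \textbf{missed link} is a member of $I(T)\setminus I(\hat T)$ of length at least $\Delta$. Links of either kind are \textbf{wrong}.
\end{definition}

If all links have length at least $\Delta$, then $\hat T$ has no wrong link exactly when $\hat T=T$. The star always has at most $N-3$ wrong links.

\section{Quartets under Additive Metrics}\label{sec:quartets}

\subsection{Link Lengths from Quartets}

For four distinct terminals, consider the classical four-point expression \cite{Buneman}
\[
Q(p,p';q,q')=\tfrac12\big[d(p,q)+d(p',q')-d(p,p')-d(q,q')\big].
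\]
We write $\hat Q$ for the same expression in $\hat d$.

\begin{lemma}\label{lem:quartet}
Let $d$ be an additive metric on $T$.
\begin{itemize}
\item[(a)] If some link separates $\{p,p'\}$ from $\{q,q'\}$, then $Q(p,p';q,q')$ is the total length of all such links. Otherwise $Q(p,p';q,q')\le0$, with equality if no link divides the four terminals two against two.
\item[(b)] For every split $e=A|\bar A$ and all $p\in A$, $q\in\bar A$, there are $p'\in A\setminus\{p\}$ and $q'\in\bar A\setminus\{q\}$ with $Q(p,p';q,q')\le w_e$.
\end{itemize}
\end{lemma}

\begin{proof}
The coefficient of a link length in $Q$ is $1$ if the link separates $\{p,p'\}$ from $\{q,q'\}$, is $-1$ if it separates $\{p,q\}$ from $\{p',q'\}$, and is $0$ otherwise. By compatibility, links of the first two kinds cannot both occur. This proves (a).

Every terminal other than $p,q$ branches off the path from $p$ to $q$ at some node. Choose $p'\in A\setminus\{p\}$ to branch off farthest from $p$, and $q'\in\bar A\setminus\{q\}$ to branch off nearest to $p$. A link separating $\{p,p'\}$ from $\{q,q'\}$ lies on this path, after the branching node of $p'$ and before that of $q'$. It therefore separates $A$ from $\bar A$, so it equals $e$. Now (b) follows from (a).
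\end{proof}

\subsection{Estimation Errors}

The next observation is the source of all our improvements.

\begin{lemma}\label{lem:cancel}
Suppose $\err<\epsilon$. Then $|\hat Q-Q|<2\epsilon$ for every quartet. Moreover, each of
\[
\hat Q(p,p';q,q')-\hat Q(p,u;q,v),\qquad
\hat Q(p,p';u,u')+\hat Q(p,u;q,v)
\]
differs from the same expression in $d$ by less than $3\epsilon$.
\end{lemma}

\begin{proof}
A quartet expression has four terms with coefficients $\pm\frac12$. In the difference, the two terms $\hat d(p,q)$ cancel. In the sum, the two terms $\hat d(p,u)$ cancel. Six terms remain in each case.
\end{proof}

\section{Rooted Neighbor-Joining Algorithm}\label{sec:rnj}

Our algorithms first build a binary tree and then decide which of its links to keep. For the first stage we use the single-linkage form of rooted neighbor-joining. This section is not new (see \cite{GM}); we include the short proof for completeness.

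\begin{alg}{Algorithm 1: Rooted Neighbor-Joining with Single Linkage}
\textbf{Input:} Estimated distances $\hat d$.
\begin{itemize}
\item[1.] For distinct $i,j\in D$, compute $\hat\rho(i,j)=\frac12[\hat d(s,i)+\hat d(s,j)-\hat d(i,j)]$. Make each destination a block, represented by a one-node tree.
\item[2.] While there is more than one block, choose $i,j$ in different blocks with $\hat\rho(i,j)$ largest. Merge their blocks, and give the roots of the two trees a new common parent.
\item[3.] Join the final root to $s$.
\end{itemize}
\textbf{Output:} A binary tree $B$ on $U$.
\end{alg}

The merges can be performed in $O(N^2)$ time by computing a maximum spanning tree for $\hat\rho$ and processing its edges in decreasing order.

\begin{lemma}\label{lem:binary}
If $\err<\epsilon$, then every internal link of $T$ of length at least $2\epsilon$ belongs to $I(B)$.
\end{lemma}

\begin{proof}
Let $e=A|\bar A$ be such a link, with $s\in\bar A$. For distinct $i,j\in A$ and $k\in D\setminus A$,
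\[
\hat\rho(i,j)-\hat\rho(i,k)=\hat Q(i,j;k,s)>d(e)-2\epsilon\ge0.
\]
Consider the first merge of a block $A_0\subseteq A$ with a block disjoint from $A$, made through a pair $i\in A_0$, $k\notin A$. Any $j\in A\setminus A_0$ would have given a larger value $\hat\rho(i,j)$. Hence $A_0=A$, and $e\in I(B)$.
\end{proof}

\section{Paired-Quartet Algorithm}\label{sec:pq}

\subsection{General Trees}\label{sec:general}

Deleting the two end nodes of a link $e\in I(B)$ leaves four \emph{branches}, two on each side. We say that $(p,p';q,q')$ \emph{fits} $e$ if $p,p'$ lie in different branches on one side and $q,q'$ lie in different branches on the other. Any $p,q$ on opposite sides can be completed to a fitting quartet. The link $e$ is the only link of $B$ that divides a fitting quartet two against two.

For each unordered pair of distinct links of $B$ that are internal, name them $e,f$ in either order and make the following choices.
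\begin{itemize}
\item Let $A$ be the side of $e$ away from $f$, and let $C$ be the side of $f$ away from $e$. These sets are disjoint. Pick $p\in A$ and $q\in C$.
\item Pick $u,v$ so that $(p,u;q,v)$ fits $f$. The set $A$ lies within one branch of $f$, even when $e$ and $f$ are adjacent. Thus $u\notin A$.
\item Since $q,u\notin A$, we can pick $p',q',u'$ so that both $(p,p';q,q')$ and $(p,p';u,u')$ fit $e$.
\end{itemize}
Define
\begin{align}
\hat\delta(e,f)=-\hat\delta(f,e)&=\hat Q(p,p';q,q')-\hat Q(p,u;q,v),\label{eq:delta}\\
\hat\sigma(e,f)=\hat\sigma(f,e)&=\hat Q(p,p';u,u')+\hat Q(p,u;q,v).\label{eq:sigma}
\end{align}
Notice that the quartet used for $e$ changes with the link $f$ to which it is compared.

\begin{alg}{Algorithm 2: Paired-Quartet (PQ) Algorithm for General Trees}
\textbf{Input:} Estimated distances $\hat d$ and a number $\Delta>0$.
\begin{itemize}
\item[1.] Compute $B$ by Algorithm 1. Compute (\ref{eq:delta}) and (\ref{eq:sigma}) for all pairs in $I(B)$.
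\item[2.] Let the \emph{score} of $e\in I(B)$ be the number of $f\ne e$ with $\hat\delta(e,f)>0$. List $I(B)$ as $e_1,\dots,e_K$ in order of nonincreasing score.
\item[3.] For $0\le j\le K$, let $T_j$ be $B$ with $e_{j+1},\dots,e_K$ contracted.
\item[4.] Let $k$ be the number of $j\in\{1,\dots,K-1\}$ with $\hat\sigma(e_j,e_{j+1})>\Delta$.
\item[5.] Evaluate $\hat Q$ on one quartet fitting $e_{k+1}$. Set $\hat T=T_{k+1}$ if the value exceeds $\Delta/2$, and $\hat T=T_k$ otherwise.
\end{itemize}
\textbf{Output:} The two candidates $T_k,T_{k+1}$ and the selected tree $\hat T$.
\end{alg}

\begin{lemma}\label{lem:pair}
If $I(T)\subseteq I(B)$ and $\err<\epsilon$, then for all distinct $e,f\in I(B)$,
\[
|\hat\delta(e,f)-(w_e-w_f)|<3\epsilon,\qquad
|\hat\sigma(e,f)-(w_e+w_f)|<3\epsilon.
\]
\end{lemma}

\begin{proof}
Since $I(T)\subseteq I(B)$, Lemma \ref{lem:quartet}(a) gives $Q=w_e$ for every quartet fitting $e$, and likewise for $f$. Apply Lemma \ref{lem:cancel}.
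\end{proof}

\begin{theorem}\label{thm:main}
Let $T$ be a general tree with $m$ internal links, all of length at least $\Delta$, and suppose
\[
\err<\frac{\Delta}{3}.
\]
Then Algorithm 2 has the following properties.
\begin{itemize}
\item[(a)] $T=T_m$.
\item[(b)] $T$ is $T_k$ or $T_{k+1}$. In particular, $\hat T$ has at most one wrong link.
\item[(c)] If the four distances used in Step 5 have errors below $\Delta/4$, then $\hat T=T$.
\end{itemize}
\end{theorem}

\begin{proof}
Lemma \ref{lem:binary} gives $I(T)\subseteq I(B)$, so Lemma \ref{lem:pair} applies with $3\epsilon=\Delta$.

(a) If $e\in I(T)$ and $f\in I(B)\setminus I(T)$, then $\hat\delta(e,f)>w_e-\Delta\ge0$. Each link of $I(T)$ therefore has score at least $K-m$, and every other link has score at most $K-m-1$. Hence $I(T)=\{e_1,\dots,e_m\}$.

(b) Let $1\le j\le K-1$. If $j<m$, both $e_j$ and $e_{j+1}$ belong to $T$, so $\hat\sigma(e_j,e_{j+1})>2\Delta-\Delta=\Delta$. If $j>m$, neither does, so $\hat\sigma(e_j,e_{j+1})<\Delta$. Thus $k\in\{m-1,m\}$.

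(c) The value computed in Step 5 differs from $w_{e_{k+1}}$ by less than $\Delta/2$. We have $w_{e_{k+1}}=0$ if $T=T_k$, and $w_{e_{k+1}}\ge\Delta$ if $T=T_{k+1}$.
\end{proof}

Part (c) contains the radius-$1/4$ guarantee of \cite{NT} as a special case. Some side information, such as $\Delta$, is needed for any positive radius, because the exact metric of a tree with a very short link is also a small perturbation of the metric of its contraction. The number of links turns out to be more useful than $\Delta$.

\begin{corollary}\label{cor:radius}
General trees can be recovered exactly with $l_\infty$-radius $1/3$ if the algorithm is given either the number of links, or $\Delta$ together with the parity of the number of links.
\end{corollary}

\begin{proof}
The number of links is $N+m$, and Steps 1--3 do not use $\Delta$. The first case thus follows from (a). The second follows from (b), since the numbers of links in the two candidates have different parities.
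\end{proof}

If the number of links shows that $T$ is binary, the output is $T_K=B$, which has the optimal radius $1/2$ by Lemma \ref{lem:binary}.

\subsection{Optimality}\label{sec:optimal}

All our lower bounds use one family of trees. It is built from three-leaf subtrees, as is the stochastic lower bound of \cite{GS}. We scale so that $\Delta=1$ and put $M=\lfloor(N-2)/3\rfloor$.

Each tree has a central node $o$. There are $N-3M\ge2$ \emph{single} terminals, including $s$, each joined to $o$ by a link of length $1$. The other terminals form triples $\{a_t,b_t,c_t\}$, $1\le t\le M$. A \emph{stem} link joins $o$ to the parent of $c_t$, and a link $\ell_t$ joins that node to the common parent of $a_t$ and $b_t$. For parameters $x_t,y_t,z_t\in[-\frac12,\frac12]$ with $x_t+y_t\ge-\frac12$, the lengths are
\[
\begin{array}{c|c|c|c}
\text{stem}&\ell_t&\text{links to }a_t,b_t&\text{link to }c_t\\ \hline
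4-x_t/2+z_t&\ 1/2+x_t+y_t\ &7/2-x_t/2&4+x_t/2-y_t
\end{array}
\]
and $\ell_t$ is contracted if its length is zero. The other lengths in this table exceed $3$. Adding lengths gives
\begin{equation}\label{eq:gadget}
\begin{aligned}
d(a_t,b_t)&=7-x_t,& d(a_t,c_t)=d(b_t,c_t)&=8+x_t,\\
d(o,c_t)&=8-y_t+z_t,\quad& d(o,a_t)=d(o,b_t)&=8+y_t+z_t.
\end{aligned}
\end{equation}
Unless $i$ and $j$ lie in the same triple, $d(i,j)=d(o,i)+d(o,j)$ for distinct terminals $i,j$.

\begin{lemma}\label{lem:common}
Consider finitely many of these trees, all with $z=0$. Suppose that for any two of them, each coordinate of $x-x'$ has absolute value at most $2r_0$, and the absolute values of any one or two coordinates of $y-y'$ sum to at most $2r_0$. Then a single input $\hat d$ satisfies $\err\le r_0$ for all of them.
\end{lemma}

\begin{proof}
By (\ref{eq:gadget}), the values of each $d(i,j)$ over the family span an interval of length at most $2r_0$. Let $\hat d(i,j)$ be its midpoint.
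\end{proof}

\begin{theorem}\label{thm:lower}
The following hold even among trees whose minimum link length is exactly $\Delta$, with $\Delta$ given to the algorithm.
\begin{itemize}
\item[(a)] For $r>1/4$, some input has two $r$-feasible topologies. Hence no distance-based algorithm has $l_\infty$-radius above $1/4$ for general trees, as conjectured in \cite{NT}.
\item[(b)] For $r>1/3$, some input has at least $2^M$ topologies that are $r$-feasible, and every algorithm has at least $M/2$ wrong links for one of them. If $N\ge8$, two of them have the same number of links, so the radius in Corollary \ref{cor:radius} is optimal.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Take $(x_1,y_1)=\pm(\frac14,\frac14)$, and $(x_t,y_t)=(\frac14,\frac14)$ for $t>1$. The link $\ell_1$ has length $1$ in one tree and is absent from the other. Lemma \ref{lem:common} applies with $r_0=1/4$.

(b) Take $(x_t,y_t)=\pm(\frac13,\frac16)$, with all $2^M$ choices of signs. Each $\ell_t$ has length $1$ or is absent, according to its sign. Lemma \ref{lem:common} applies with $r_0=1/3$. An algorithm returns one tree on the common input, and each $\ell_t$ is a wrong link for half of the family. The average number of wrong links is therefore at least $M/2$. If $M\ge2$, there are two members with exactly one positive sign.

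In both families the minimum link length is exactly $1$.
\end{proof}

\subsection{Complexity and Consistency}

Algorithm 2 takes $O(N^2)$ arithmetic operations. For each $e\in I(B)$, one traversal of $B$ records the branch containing each node and one terminal in each branch. With these tables, (\ref{eq:delta}) and (\ref{eq:sigma}) take constant time per pair. The remaining steps take $O(N^2)$ time.

Theorem \ref{thm:main}(c) also improves the sample-size bound for exact recovery, with no side information beyond $\Delta$.

\begin{proposition}
Let all internal links have length at least $\Delta$. Suppose that estimates from $n$ probes satisfy
$\mathbb P\{|\hat d(i,j)-d(i,j)|\ge\epsilon\}\le e^{-\phi(\epsilon)n}$ for all $i,j\in U$. Run Steps 1--4 on $n_1$ probes, and Step 5 on an independent batch of $n_2$ probes. Then
\[
\mathbb P\{\hat T=T\}\ge1-N^2e^{-\phi(\Delta/3)n_1}-4e^{-\phi(\Delta/4)n_2}.
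\]
\end{proposition}

\begin{proof}
Apply a union bound to all distances in the first batch. Given that batch, the quartet in Step 5 is fixed, so a union bound over four distances suffices in the second. The proof of Theorem \ref{thm:main}(c) applies unchanged to these new estimates.
\end{proof}

The corresponding bound in \cite[Proposition 8]{NT} is $1-N^2e^{-\phi(\Delta/4)n}$. When $\phi(\epsilon)$ is proportional to $\epsilon^2$, the coefficient of $\log N$ in the resulting number of probes is multiplied by $9/16$.

We next show that $1/3$ is a computational threshold as well. Unrestricted $l_\infty$ tree fitting is known to be NP-hard \cite{ABFPT}. Here the error is tied to a lower bound on the link lengths.

\begin{theorem}\label{thm:np}
Fix a rational $r>0$, and let $\hat d$ and $\Delta$ be rational. If $r\le1/3$, all $r$-feasible topologies can be listed in polynomial time. If $r>1/3$, it is NP-complete to decide whether one exists.
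\end{theorem}

\begin{proof}
For a given topology, minimizing $\err$ subject to $d(e)\ge\Delta$ is a linear program. So feasibility of a topology can be tested in polynomial time, and the problem is in NP. For $r\le1/3$, Theorem \ref{thm:main}(b) leaves only two topologies to test.

For hardness, take $\Delta=1$ and first suppose $1/3<r<1/2$. Define the positive constants
\[
\lambda=\tfrac12-r,\qquad \kappa=3r-1=r-2\lambda,\qquad \tau=\tfrac1{10}\min(\lambda,\kappa).
\]
We reduce from 3-SAT. We may assume that no clause contains complementary literals. Repeat literals so that each clause has four occurrences. Use the family of Section \ref{sec:optimal} with one triple per occurrence and two single terminals, and let $d_0$ be its metric for $x=y=z=0$. Mark pairs of terminals as follows.
\begin{itemize}
\item For a clause with occurrences $1,2,3,4$, the pairs $\{b_1,b_2\},\{b_3,b_4\}$ are \emph{low}, and the pairs $\{c_2,c_3\},\{c_4,c_1\}$ are \emph{high}.
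\item For occurrences $t,t'$ of complementary literals, $\{c_t,c_{t'}\}$ is low and $\{b_t,b_{t'}\}$ is high.
\end{itemize}
No pair is marked twice. Set $\hat d=d_0-\kappa$ on low pairs, $\hat d=d_0+\kappa$ on high pairs, and $\hat d=d_0$ elsewhere.

Let $d$ be any additive metric on a topology of the family, and put $\xi_i=d(o,i)-d_0(o,i)$. For pairs not inside a triple, $d(i,j)-d_0(i,j)=\xi_i+\xi_j$. Thus $\err<r$ implies
\begin{equation}\label{eq:marked}
\xi_i+\xi_j<2\lambda\ \text{ on low pairs},\qquad
\xi_i+\xi_j>-2\lambda\ \text{ on high pairs}.
\end{equation}
Conversely, if (\ref{eq:marked}) holds and all $|\xi_i|<r/2$, then every pair not inside a triple has error below $r$.

\medskip\noindent\textbf{Claim 1.} \emph{If the formula is satisfiable, an $r$-feasible topology exists.}

Select one true occurrence in each clause. Put $(x_t,y_t)=-(r-\tau,\lambda+\tau)$ for selected occurrences and $(x_t,y_t)=(r-\tau,\lambda+\tau)$ for the others. Then $\ell_t$ is absent or has length $1$, and the errors inside triples equal $r-\tau$.

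The four marked pairs of a clause arrange its occurrences in a cycle. Put $z_t=0$ for the selected occurrence and for the one opposite to it. The opposite occurrence is involved in one low and one high pair of the clause. Give its partner in the low pair $z_t=-3\tau$, and its partner in the high pair $z_t=3\tau$.

By (\ref{eq:gadget}), $\xi_i+\xi_j$ equals $2\lambda-\tau$ on that low pair and $-2\lambda+\tau$ on that high pair. It equals $\pm3\tau$ on the other two pairs of the clause. Complementary occurrences are not both selected, so they satisfy $y_t+y_{t'}\ge0$. Their low pair therefore has sum at most $6\tau$, and their high pair has sum at least $-6\tau$. As $6\tau<2\lambda$, (\ref{eq:marked}) holds. Finally, $|\xi_i|\le\lambda+4\tau<\lambda+\kappa/2=r/2$.

\medskip\noindent\textbf{Claim 2.} \emph{If an $r$-feasible topology exists, the formula is satisfiable.}

Let $(T,d)$ have link lengths at least $1$ and $\err<r$. We first show that $T$ is a topology of the family. We have $\|d-d_0\|_\infty<r+\kappa<1$. A quartet whose two pairs are separated by a stem has value at least $4$ under $d_0$, hence a positive value under $d$. By Lemma \ref{lem:quartet}(b), every stem belongs to $I(T)$.

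If a link of $T$ separates $\{p,p'\}$ from $\{q,q'\}$, then
\begin{equation}\label{eq:positive}
\hat Q(p,p';q,q')>1-2r>0.
\end{equation}
Call the triples and the single terminals \emph{groups}. By compatibility with the stems, any other internal link either has a side consisting of two terminals of one triple, or has a union of at least two groups on each side. In the second case, choose terminals from two groups on each side, using $a_t$ to represent a triple. No pair among them is marked, so $\hat Q=0$, contrary to (\ref{eq:positive}). In the first case the side must be $\{a_t,b_t\}$, because
\[
\hat Q(a_t,c_t;b_t,s)=\hat Q(b_t,c_t;a_t,s)=-\tfrac12 .
\]
So $I(T)$ consists of the stems and some of the links $\ell_t$, and (\ref{eq:marked}) applies.

Put $\gamma_t=\xi_{b_t}-\xi_{c_t}$. Then
\[
2w_{\ell_t}=2Q(a_t,b_t;c_t,s)=d(a_t,c_t)-d(a_t,b_t)+\gamma_t,
\]
and hence $|2w_{\ell_t}-1-\gamma_t|<2r$. It follows that $\gamma_t>2\lambda$ if $\ell_t$ is present and $\gamma_t<-2\lambda$ if it is absent. For each clause, (\ref{eq:marked}) gives $\gamma_1+\gamma_2+\gamma_3+\gamma_4<8\lambda$, so one of its links $\ell_t$ is absent. For complementary occurrences it gives $\gamma_t+\gamma_{t'}>-4\lambda$, so their links are not both absent. Making true the literals with absent links satisfies the formula.

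\medskip
It remains to treat $r\ge1/2$. Build $\hat d$ as above for the radius $r_0=2/5$; its entries lie in $[0,17]$. Put $\theta=r-r_0$ and $\Lambda=4r+10$. Replace each terminal $i$ by two terminals $i^{+},i^{-}$, with $s^+$ as the source, and set
\[
\hat d'(i^+,i^-)=2,\qquad
\hat d'(i^\beta,j^{\beta'})=\hat d(i,j)+2\Lambda+\beta\beta'\theta
\quad(i\ne j;\ \beta,\beta'=\pm1).
\]
Given the tree of Claim 1, lengthen the link at each terminal $i$ by $\Lambda-1$ and attach $i^+,i^-$ to its end by unit links. The errors are below $r_0+\theta=r$.

Conversely, let $d'$ be the metric of an $r$-feasible tree for $\hat d'$. For all $q,q'$,
\[
2\hat Q'(i^+,i^-;q,q')\ge2(2\Lambda-\theta)-2-(2\Lambda+17+\theta)>4r.
\]
By Lemmas \ref{lem:cancel} and \ref{lem:quartet}(b), some link has the side $\{i^+,i^-\}$. Delete $i^+$ and $i^-$, name their common neighbor $i$, and add the mean length of the two deleted links to the remaining link at $i$. Doing this for all $i$ gives a tree on $U$ with link lengths at least $1$. Its distance $\bar d(i,j)$ is the mean of $d'(i^\beta,j^{\beta'})$ over the two choices with $\beta\beta'=1$, and also over the two with $\beta\beta'=-1$. Therefore
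\[
|\bar d(i,j)-\hat d(i,j)-2\Lambda|<r-\theta=r_0.
\]
The proof of Claim 2 is unchanged when $2\Lambda$ is added to all off-diagonal entries of $\hat d$ and $\Lambda$ to all terminal links of $d_0$. So the formula is satisfiable.
\end{proof}

\section{Network Inference with Short Links}\label{sec:short}

A link with almost no loss or delay has almost zero length. We now allow arbitrary positive lengths, and assume that the algorithm knows a number $\epsilon$ with $\err<\epsilon$. In the notation of Table \ref{tab}, $\epsilon=r\Delta$.

\subsection{Testing Pairs of Links}

The tree $B$ of Algorithm 1 may now conflict with short links of $T$, so fitting quartets no longer suffice. We minimize over quartets instead, in the manner of Buneman \cite{Buneman}, while preserving the cancellation of Lemma \ref{lem:cancel}.

Let $e\in I(B)$, and let $p,q$ be distinct terminals. If they lie on the same side of $e$, put $\hat g_e(p,q)=0$. Otherwise put
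\[
\hat g_e(p,q)=\min_{p',q'}\hat Q(p,p';q,q'),
\]
where $p'\ne p$ ranges over the side of $p$ and $q'\ne q$ over the side of $q$. Let $\hat G(e)=\max_{p\ne q}\hat g_e(p,q)$. For a pair $e,f\in I(B)$, with $A,C,p,q$ chosen as in Section \ref{sec:general}, define
\begin{equation}\label{eq:S}
\hat S(e,f)=\hat S(f,e)=\min_{u\in\bar C\setminus\{p\},\ v\in C\setminus\{q\}}
\big[\hat Q(p,u;q,v)+\hat g_e(p,u)\big].
\end{equation}
These quantities are computable in polynomial time.

\begin{lemma}\label{lem:S}
Suppose $\err<\epsilon$, and let $e,f\in I(B)$ be distinct.
\begin{itemize}
\item[(a)] If $e\in I(T)$, then $\hat G(e)>w_e-2\epsilon$. Otherwise $\hat G(e)<2\epsilon$.
\item[(b)] $\hat S(e,f)\le\hat G(e)+\hat G(f)$.
\item[(c)] If both links belong to $T$, then $\hat S(e,f)>w_e+w_f-3\epsilon$.
\item[(d)] If neither belongs to $T$, then $\hat S(e,f)<3\epsilon$.
\end{itemize}
\end{lemma}

\begin{proof}
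The two assertions of (a) follow from the two parts of Lemma \ref{lem:quartet} and the bound $|\hat Q-Q|<2\epsilon$. For (b), use in (\ref{eq:S}) a pair $u,v$ attaining $\hat g_f(p,q)$.

(c) Consider any term of (\ref{eq:S}). If $u\in A$, then $\hat g_e(p,u)=0$ and both $e$ and $f$ separate $\{p,u\}$ from $\{q,v\}$. The term then exceeds $w_e+w_f-2\epsilon$. If $u\notin A$, the term equals $\hat Q(p,u;q,v)+\hat Q(p,p';u,u')$ for some $p'\in A$ and $u'\notin A$. The true values of these quartets are at least $w_f$ and $w_e$. By Lemma \ref{lem:cancel}, the term exceeds $w_e+w_f-3\epsilon$.

(d) Lemma \ref{lem:quartet}(b), applied to $f$, gives admissible $u,v$ with $Q(p,u;q,v)\le0$. If $u\in A$, the corresponding term is below $2\epsilon$. If $u\notin A$, apply the same lemma to $e$ and the terminals $p,u$. It gives admissible $p',u'$ with $Q(p,p';u,u')\le0$. By Lemma \ref{lem:cancel}, the term is below $3\epsilon$.
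\end{proof}

\subsection{Inference Algorithms}

Let $H$ be the graph on $I(B)$ in which $e$ and $f$ are adjacent if $\hat S(e,f)\ge3\epsilon$. By Lemma \ref{lem:S}, links of $T$ of length at least $3\epsilon$ are pairwise adjacent, and links not in $T$ are pairwise nonadjacent. We must therefore separate an unknown clique from an unknown independent set. For this we use the theta body of Gr\"otschel, Lov\'asz and Schrijver. The way we use it is related to the entropy splitting of \cite{CKLMS}.

Let $P$ consist of all $\mu\in\mathbb R^{I(B)}$ for which there are a unit vector $\mathbf v_0$ and vectors $\mathbf v_e$ such that
\[
\mu_e=\langle\mathbf v_0,\mathbf v_e\rangle=\|\mathbf v_e\|^2,\qquad
\langle\mathbf v_e,\mathbf v_f\rangle=0\ \text{ for distinct nonadjacent } e,f.
\]
This is the theta body of the complement of $H$, in the form given in \cite{LS}. We use the following result \cite[Section 9.3]{GLS}: given a rational linear objective and a rational $\eta>0$, one can find in polynomial time a rational point within Euclidean distance $\eta$ of $P$ whose objective value is at least the maximum over $P$ minus $\eta$.

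Write $\mu(R)=\sum_{e\in R}\mu_e$. The indicator vector of a clique lies in $P$: take $\mathbf v_e=\mathbf v_0$ on the clique and $\mathbf v_e=0$ elsewhere. If $Z$ is independent and $\mu\in P$, Bessel's inequality for the nonzero vectors $\mathbf v_e$, $e\in Z$, gives $\mu(Z)\le1$. In particular $P\subseteq[0,1]^{I(B)}$.

For $R\subseteq I(B)$, optimize $\mu(R)$ with $\eta=1/(2K)$ and truncate the coordinates to $[0,1]$. Truncation moves each coordinate by at most $\eta$ and does not increase the distance to $P$. We obtain $\mu\in[0,1]^{I(B)}$ with
\begin{equation}\label{eq:oracle}
\mu(R)\ge|L\cap R|-1\ \text{ for every clique } L,\qquad
\mu(Z)\le2\ \text{ for every independent set } Z.
\end{equation}

\begin{alg}{Algorithm 3: Paired-Quartet Algorithm for Trees with Short Links}
\textbf{Input:} Estimated distances $\hat d$, an error bound $\epsilon$, and, for Rule II, an integer $h\ge1$.
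\begin{itemize}
\item[1.] Compute $B$ by Algorithm 1.
\item[2.] Choose a set $R\subseteq I(B)$ by one of two rules.

\emph{Rule I.} Let $R=\{e:\hat G(e)<2\epsilon\}$.

\emph{Rule II.} Start with $\alpha_e=0$ for all $e\in I(B)$. Put $R=\{e:\alpha_e<1\}$ and compute $\mu$ satisfying (\ref{eq:oracle}). If $\mu(R)<h$, stop. Otherwise add $\mu_e$ to $\alpha_e$ for every $e\in R$, and repeat with the updated $R$.
\end{itemize}
\textbf{Output:} The tree $B$ with the links of $R$ contracted.
\end{alg}

\begin{theorem}\label{thm:short}
Let $T$ have arbitrary positive link lengths, and suppose $\err<\epsilon$. Algorithm 3 runs in polynomial time and has the following properties.
\begin{itemize}
\item[(a)] Under Rule I there is no false link. Each internal link of $T$ omitted from the output has length below $4\epsilon$, and any two have total length below $7\epsilon$. In particular, at most one link of length at least $7\epsilon/2$ is omitted.
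\item[(b)] Under Rule II, at most $h$ links of length at least $3\epsilon$ are omitted, and there are at most $4N/h$ false links.
\end{itemize}
\end{theorem}

\begin{proof}
(a) There is no false link by Lemma \ref{lem:S}(a). An omitted link outside $I(B)$ has length below $2\epsilon$ by Lemma \ref{lem:binary}. An omitted link $e\in I(B)$ has $w_e<\hat G(e)+2\epsilon<4\epsilon$. This proves the bound for two omitted links unless both lie in $I(B)$. In that case Lemma \ref{lem:S}(b,c) gives
\[
w_e+w_f<\hat S(e,f)+3\epsilon\le\hat G(e)+\hat G(f)+3\epsilon<7\epsilon.
\]

(b) Let $L$ be the set of internal links of $T$ of length at least $3\epsilon$, and let $Z=I(B)\setminus I(T)$. By Lemmas \ref{lem:binary} and \ref{lem:S}, $L$ is a clique of $H$ and $Z$ is an independent set. Every $\alpha_e$ stays below $2$, and each update increases $\sum_e\alpha_e$ by at least $h$. So there are at most $2K/h$ updates, and the running time is polynomial.

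On termination, (\ref{eq:oracle}) gives $|L\cap R|<h+1$, so at most $h$ links of $L$ are omitted. Each update increases $\sum_{e\in Z}\alpha_e$ by at most $2$. The number of false links is therefore
\[
|Z\setminus R|\le\sum_{e\in Z}\alpha_e\le 4K/h.\qedhere
\]
\end{proof}

With $\epsilon=r\Delta$, Rule I has no wrong link for $r\le1/4$ and at most one for $r\le2/7$. For $r\le1/3$, Rule II with $h=\lceil2\sqrt N\rceil$ has at most $4\sqrt N+1$ wrong links.

\subsection{Optimality}

Theorem \ref{thm:lower} already shows that $1/4$ and $1/3$ cannot be increased in these statements. The next result does the same for $2/7$. It also shows that the tradeoff in Theorem \ref{thm:short}(b) has the correct order.

\begin{theorem}\label{thm:shortlower}
Let $r>2/7$, and let $h,l\ge0$ be integers. Suppose an algorithm has at most $h$ missed links and at most $l$ false links for every tree on $N$ terminals and every input with $\err<r\Delta$. Then
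\[
(2h+1)(2l+1)>M=\lfloor(N-2)/3\rfloor.
\]
In particular, every algorithm has more than $(\sqrt M-1)/2$ wrong links in the worst case, and an algorithm that never returns a false link misses at least $M/2$ links in the worst case.
\end{theorem}

\begin{proof}
Take $\Delta=1$ and suppose the inequality fails. In the family of Section \ref{sec:optimal}, arrange some of the triples in a grid with $2l+1$ rows and $2h+1$ columns. Set $z=0$, and set $x_t=y_t=0$ outside the grid. Define one tree for each row and one for each column by the following values of $(x_t,y_t)$:
\[
\begin{array}{l|c|c}
&\text{in that row or column}&\text{elsewhere in the grid}\\ \hline
\text{row tree}&(2/7,\ 3/14)&(0,\ -1/14)\\
\text{column tree}&(-2/7,\ -3/14)&(0,\ 1/14)
\end{array}
\]
In a row tree, the links $\ell_t$ of that row have length $1$. In a column tree, the links $\ell_t$ of that column are absent.

For any two of these trees, the coordinates of $x$ differ by at most $4/7$. For two row trees or two column trees, the coordinates of $y$ differ by at most $2/7$. For a row tree and a column tree, they differ by $3/7$ at the one common cell and by $1/7$ at every other cell. So Lemma \ref{lem:common} applies with $r_0=2/7$.

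Consider the output on the common input. Because of the row trees, it contains at least $h+1$ of the $2h+1$ links $\ell_t$ in each row, hence more than half of those in the grid. Because of the column trees, it contains at most $l$ of the $2l+1$ links in each column, hence fewer than half. This is a contradiction. The last two assertions follow by taking $h=l$ and $l=0$, respectively.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have determined how the inference of general routing trees degrades as the distance errors grow. The radius $1/4$ of Ni and Tatikonda is optimal for exact recovery from $\hat d$ and $\Delta$ alone, but only one link is in doubt up to radius $1/3$. The paired-quartet algorithm locates that link in quadratic time, and one bit of side information or four better measurements resolve it. Beyond $1/3$, linearly many links can be in doubt and the fitting problem is NP-complete. When short links are allowed, there is a further transition at $2/7$, where the optimal number of wrong links jumps from one to order $\sqrt N$.

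\end{document}
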